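# Causally Aligned Source Tasks: A Short Proof via Common Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on a simplified task is useful when the decisions learned there remain optimal in the task of interest. The main theorem of Li, Zhang and Bareinboim (2024) gives a d-separation condition for this invariance. We give a short proof by one induction on the number of actions. Either the observations common to all actions separate the edits from the rewards, or a single observation splits the actions into two groups that can be optimized in turn. The only outside tools are two standard facts about d-separation. The theorem as printed needs an additional hypothesis, as we show by a counterexample with two actions and unique optimal policies. Our proof establishes it for all soluble tasks. It also covers arbitrary tasks whenever the transferred actions rely on no other action, and in particular when all actions are transferred. Tied optima and states of probability zero are allowed throughout.

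## 1 Introduction

A pilot rehearses landings in a simulator because the right response there is also the right response in the air. Curriculum learning makes the same bet. An agent practices on edited versions of a *target task*, called *source tasks*, and keeps the decision rules it has learned (Narvekar et al., 2020). With unobserved confounders, however, an edit can change what an observation says about the reward, and hence change the best response to it.

Li et al. (2024, Thm. 1) give a graphical test for harmless edits. The edits should be d-separated from the rewards downstream of an action, given that action and its inputs. Their proof begins with a three-case lemma on paths. It then builds a relevance graph, merges its strongly connected components, and derives an optimality equation for the merged actions. An induction along the relevance graph and a second path argument finish it. We know of no other proof; App. B discusses related work.

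The merging step lets an action use observations that belong to other actions. This changes the policy space, and the printed statement is in fact false. We therefore prove the theorem with a hypothesis added, by an argument that needs no relevance graph, component decomposition or Bellman equation.

We make three contributions. (1) We give a counterexample to the unrestricted statement. (2) We give a short proof for soluble tasks, the class on which the curriculum results of Li et al. rest. (3) The same induction gives a correct statement for insoluble tasks. The entire proof is in App. A and uses no result of Li et al.

### 1.1 Preliminaries

A task consists of a structural causal model, actions $\mathbf X=\{X_1,\dots,X_H\}$ with input states $\mathbf S_1,\dots,\mathbf S_H$, and reward signals $\mathbf Y$ disjoint from $\mathbf X$. A policy $\pi$ gives each action a decision rule $\pi_i(X_i\mid \mathbf S_i)$. It is *optimal* if it maximizes the expectation of $\mathcal R=\sum_{Y\in\mathbf Y}r_Y(Y)$. As in the original proof, the reward is cumulative and the actions and inputs are discrete. We take their domains to be finite (see App. C). Other variables may be continuous. We consider only environments in which each $r_Y(Y)$ is integrable under every policy.

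All graphical notions refer to the intervened diagram $\mathcal G_\pi$, a directed acyclic graph in which the parents of $X_i$ are exactly $\mathbf S_i$. Exogenous variables are drawn as independent roots. Descendant sets $\mathit{De}(\cdot)$ include their argument, and $\mathbf Y_i=\mathbf Y\cap \mathit{De}(X_i)$. Actions are ordered in time, so $\mathbf S_i$ contains no descendant of $X_i,\dots,X_H$.

The *kernel* of a node is its conditional law given its parents. The kernel of an action is its decision rule. A source task $\mathcal T^{(j)}$ differs from the target $\mathcal T$ only in the kernels of a set $\Delta^{(j)}$ of endogenous nodes. This includes changing the law of an exogenous variable whose children all lie in $\Delta^{(j)}$: store independent copies with both laws in that node, and change which copy the children read. Policies override the mechanisms of actions, so we may assume $\Delta^{(j)}\cap\mathbf X=\emptyset$. We write $\Omega(\mathbf S_i;\pi)$ and $\Omega^{(j)}(\mathbf S_i;\pi)$ for the values of $\mathbf S_i$ that have positive probability under $\pi$ in the target and the source.

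Given a set $\mathbf D$ of endogenous nodes, add a root $\tau$ with an arrow into each of them. A *walk from* $\mathbf D$ is a sequence $\tau\to V_1-\cdots-V_m$ with $V_1\in\mathbf D$ and all later edges in $\mathcal G_\pi$. Nodes and edges may repeat. A visit $V_t$ with $t<m$ is a *collider* if both neighboring edges point into it, and a *non-collider* otherwise. The walk is *$\mathbf Z$-open* if its colliders lie in $\mathbf Z$ and its non-colliders lie outside $\mathbf Z$. We use two standard facts, for a set $\mathbf T$ disjoint from $\mathbf Z$.

* **(F1)** $\mathbf Z$ d-separates $\tau$ from $\mathbf T$ if and only if no $\mathbf Z$-open walk leads from $\mathbf D$ to $\mathbf T$ (Shachter, 1998, Thms. 1–2).
* **(F2)** In that case, with the other kernels fixed, $P(\mathbf T\mid\mathbf z)$ is the same for all choices of kernels on $\mathbf D$ that give $\mathbf z$ positive probability. This is the soundness of d-separation (Lauritzen et al., 1990), applied with $\tau$ a fair coin that selects between two such choices.

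## 2 Challenges of Insoluble Tasks

We first recall the criterion of Li et al. (2024, Def. 4).

**Definition 1 (Editable Set).** Let $\mathbf A\subseteq\mathbf X$. A set $\mathbf D$ of endogenous nodes disjoint from $\mathbf A$ is *editable* w.r.t. $\mathbf A$ if $\mathbf S_i\cup\{X_i\}$ d-separates $\tau$ from $\mathbf Y_i$ for every $X_i\in\mathbf A$.

A union of editable sets is editable, and editability passes to subsets of $\mathbf A$. The printed theorem asserts that if $\Delta^{(j)}$ is editable w.r.t. $\mathbf X^{(j)}$, then optimal target and source policies satisfy, for every $X_i\in\mathbf X^{(j)}$,

$$
\pi^*_i(\cdot\mid\mathbf s_i)=\pi^{(j)}_i(\cdot\mid\mathbf s_i)\qquad\text{for all }\mathbf s_i\in\Omega^{(j)}(\mathbf S_i;\pi^{(j)})\cap\Omega(\mathbf S_i;\pi^*).\tag{1}
$$

When optima are tied, Eq. 1 requires a matching choice of the two policies, even if nothing is edited. The next example shows a failure that no such choice repairs.

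**Example 1 (Editable but Misaligned).** Let $S,X_1,X_2$ be binary, with $S$ determined by its own exogenous noise. Action $X_1$ observes $S$, and $X_2$ observes nothing. The only reward is

$$
Y=\mathbb 1\{X_1=X_2\}+\mathbb 1\{X_2=S\}.
$$

Let $P(S=0)$ be $2/3$ in the target and $1/3$ in the source. Every path from $\tau$ to $Y$ has $S$ as a non-collider, so $\{S\}$ is editable w.r.t. $\{X_1\}$.

Since $X_2$ is independent of $S$, we have $\mathbb E[Y]\le 1+2/3$ in either task. Equality holds exactly when both actions always take the likelier value of $S$. The unique optimal policy is therefore $X_1=X_2=0$ in the target and $X_1=X_2=1$ in the source. Both values of $S$ are reachable in both tasks, and Eq. 1 fails at each. $\blacksquare$

The original proof first joins the actions of a component to all of that component's rewards, which adds no edge here. It then treats $(X_1,X_2)$ as one action with input $S$. That action can play $X_1=X_2=S$ in both tasks, but the actual $X_2$ cannot see $S$.

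### 2.1 Aligned Source Tasks

In Example 1 the edit reaches $X_1$ through the optimal rule of another action. Each of the following conditions prevents this. The first is Def. 7 of Li et al.

**Definition 2 (Soluble Task, Closed Set).** A task is *soluble* if $\{X_k\}$ is editable w.r.t. $\{X_i\}$ whenever $k<i$. A set $\mathbf A\subseteq\mathbf X$ is *closed* if $\mathbf X\setminus\mathbf A$ is editable w.r.t. $\mathbf A$.

The set $\mathbf X$ of all actions is closed in every task.

**Theorem 1 (Aligned Source Task).** *Let $\Delta^{(j)}$ be editable w.r.t. $\mathbf X^{(j)}$. Suppose that the task is soluble or that $\mathbf X^{(j)}$ is closed. Then for every optimal source policy $\pi^{(j)}$ there is an optimal target policy $\pi^*$ such that, for every $X_i\in\mathbf X^{(j)}$,*

$$
\pi^*_i(\cdot\mid\mathbf s_i)=\pi^{(j)}_i(\cdot\mid\mathbf s_i)\qquad\text{for all }\mathbf s_i\in\Omega^{(j)}(\mathbf S_i;\pi^{(j)}).\tag{2}
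$$

*The same holds with source and target interchanged.*

Eq. 2 implies Eq. 1 for this pair of policies. Suppose moreover that the target has no ties, meaning that any two optimal policies agree on every input that either reaches. Then Eq. 1 holds for *every* pair of optimal policies. For soluble tasks it is enough that there be no tie at the input in question (Remark 1).

The proof finds rules that are optimal for all edits at once. Consider the observations shared by all the actions being optimized. If they separate the edits from the rewards, then the edits only reweight separate optimization problems, one for each value of those observations. Otherwise some open walk leads from the edits to a reward. Its first observed non-collider is seen by some of the actions but not by all. The actions that do not see it can be optimized first, whatever the others do.

## 3 Aligned Curricula

The same argument handles several source tasks together.

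**Corollary 1 (Aligned Curriculum).** *Let $\mathcal T$ be soluble, let $\Delta^{(j)}$ be editable w.r.t. $\mathbf X^{(j)}$ for $j=1,\dots,N$, and let $\mathbf X^{(1)}\subseteq\dots\subseteq\mathbf X^{(N)}$. Then there are an optimal target policy $\pi^*$ and optimal source policies $\pi^{(1)},\dots,\pi^{(N)}$ such that $\pi^{(j)}_i=\pi^*_i$ on all inputs whenever $X_i\in\mathbf X^{(j)}$.*

Thus the source tasks share a growing set of rules with one optimal target policy. This is Thm. 3 of Li et al., with agreement counted on the sets $\mathbf X^{(j)}$ as in their proof.

## 4 Conclusion

The invariance of optimal decision rules follows from conditioning on common observations and splitting on an observation that is not common. Editability alone does not guarantee invariance. Editability w.r.t. a closed set of actions does, and solubility serves only to supply such a set.

## References

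R. Carey, S. Lee and R. J. Evans. Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883, 2024.

D. Geiger, T. Verma and J. Pearl. Identifying independence in Bayesian networks. *Networks*, 20:507–534, 1990.

M. Jiang. Learning curricula in open-ended worlds. arXiv:2312.03126, 2023.

D. Koller and B. Milch. Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior*, 45(1):181–221, 2003.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

S. L. Lauritzen and D. Nilsson. Representing and solving decision problems with limited information. *Management Science*, 47(9):1235–1251, 2001.

S. Lee and E. Bareinboim. Characterizing optimal mixed policies: Where to intervene and what to observe. In *NeurIPS*, 2020.

M. Li, J. Zhang and E. Bareinboim. Causally aligned curriculum learning. In *ICLR*, 2024. arXiv:2503.16799.

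A. Mahajan and S. Tatikonda. An algorithmic approach to identify irrelevant information in sequential teams. *Automatica*, 61, 2015.

B. Milch and D. Koller. Ignorable information in multi-agent scenarios. Technical Report MIT-CSAIL-TR-2008-029, 2008.

S. Narvekar, B. Peng, M. Leonetti, J. Sinapov, M. E. Taylor and P. Stone. Curriculum learning for reinforcement learning domains: A framework and survey. *JMLR*, 21(181):1–50, 2020.

A. Nayyar, A. Mahajan and D. Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Transactions on Automatic Control*, 58(7), 2013.

D. Nilsson and S. L. Lauritzen. Evaluating influence diagrams using LIMIDs. In *UAI*, 2000. arXiv:1301.3881.

J. Pearl and E. Bareinboim. Transportability of causal and statistical relations: A formal approach. In *AAAI*, 2011.

R. D. Shachter. Bayes-Ball: The rational pastime. In *UAI*, 1998. arXiv:1301.7412.

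## Appendix A: Proofs of the Theorem and Its Corollary

We use editability in the following form: *$\mathbf D$ is editable w.r.t. $\mathbf A$ if and only if, for each $X_i\in\mathbf A$, no $\mathbf S_i$-open walk leads from $\mathbf D$ to $\mathbf Y_i$.*

Indeed, a walk from $\mathbf D$ that is open given $\mathbf S_i$ or given $\mathbf S_i\cup\{X_i\}$ never visits $X_i$. It cannot arrive from a parent, which would be a non-collider in $\mathbf S_i$. It cannot arrive from a child, since the preceding collider would be a proper descendant of $X_i$. So the two conditioning sets have the same open walks, and (F1) applies.

**Lemma 1.** *Let $\mathbf D$ be editable w.r.t. $\mathbf A$, and fix all kernels outside $\mathbf D\cup\mathbf A$. Write $J(\theta,\beta)$ for the expected reward under kernels $\theta$ on $\mathbf D$ and rules $\beta$ on $\mathbf A$. Suppose $\alpha$ maximizes $J(\theta_0,\cdot)$. Then $\alpha$ can be changed, only on inputs of probability zero under $(\theta_0,\alpha)$, into rules $\sigma$ that maximize $J(\theta,\cdot)$ for every $\theta$.*

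*Proof.* We use induction on $|\mathbf A|$, the case $\mathbf A=\emptyset$ being trivial. Put

$$
\mathbf B=\bigcap_{X_i\in\mathbf A}\mathbf S_i,\qquad \mathbf Y_{\mathbf A}=\bigcup_{X_i\in\mathbf A}\mathbf Y_i .
$$

*Case 1: no $\mathbf B$-open walk leads from $\mathbf D$ to $\mathbf Y_{\mathbf A}$.* Neither $\mathbf B$ nor $\mathbf Y\setminus\mathbf Y_{\mathbf A}$ contains a descendant of $\mathbf A$, so their laws do not depend on $\beta$. Hence

$$
J(\theta,\beta)=c(\theta)+\sum_{\mathbf b}P_\theta(\mathbf b)\,q(\mathbf b,\beta),\tag{3}
$$

where $q(\mathbf b,\beta)$ is the expected reward from $\mathbf Y_{\mathbf A}$ given $\mathbf B=\mathbf b$. By (F2), $q$ does not depend on $\theta$. (Set $q=0$ if $\mathbf b$ is impossible under every $\theta$.)

Every action in $\mathbf A$ observes $\mathbf B$. So $\beta$ consists of freely chosen parts $\beta^{\mathbf b}$, the rules used when $\mathbf B=\mathbf b$, and $q(\mathbf b,\beta)$ is a polynomial in $\beta^{\mathbf b}$ alone. For each $\mathbf b$ let $\sigma^{\mathbf b}$ maximize it. By Eq. 3, $\sigma$ is optimal for every $\theta$. If $P_{\theta_0}(\mathbf b)>0$, then $\alpha^{\mathbf b}$ is already a maximizer, since otherwise $\alpha$ could be improved. For these $\mathbf b$ we take $\sigma^{\mathbf b}=\alpha^{\mathbf b}$.

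*Case 2: a $\mathbf B$-open walk $w$ leads from $\mathbf D$ to $\mathbf Y_m$ for some $X_m\in\mathbf A$.* Its colliders lie in $\mathbf B\subseteq\mathbf S_m$, but it is not $\mathbf S_m$-open. So it has a non-collider in $\mathbf S_m$. Let $W$ be the first non-collider of $w$ that some action in $\mathbf A$ observes. Since $W\notin\mathbf B$, both of the sets

$$
\mathbf A_1=\{X_k\in\mathbf A: W\in\mathbf S_k\},\qquad \mathbf A_2=\mathbf A\setminus\mathbf A_1
$$

are nonempty.

We claim that $\mathbf D\cup\mathbf A_1$ is editable w.r.t. $\mathbf A_2$. Let $X_k\in\mathbf A_1$ and $X_i\in\mathbf A_2$. Follow $w$ to $W$ and then take the edge $W\to X_k$. By the choice of $W$, this walk is $\mathbf S_i$-open. It ends with an arrow into $X_k$, so it can replace the first edge $\tau\to X_k$ of any $\mathbf S_i$-open walk from $\{X_k\}$ to $\mathbf Y_i$. The result would contradict the editability of $\mathbf D$. This proves the claim.

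Write $\alpha=(\alpha_1,\alpha_2)$. Induction for the pair $(\mathbf D\cup\mathbf A_1,\mathbf A_2)$ turns $\alpha_2$ into rules $\sigma_2$ that are optimal for all $(\theta,\beta_1)$. Only inputs of probability zero are affected. So under $\theta_0$ the rules $(\alpha_1,\sigma_2)$ induce the same joint law as $\alpha$, and they remain optimal. Now fix $\sigma_2$. Induction for $(\mathbf D,\mathbf A_1)$ turns $\alpha_1$ into $\sigma_1$, again affecting only inputs of probability zero. For all $\theta,\beta_1,\beta_2$,

$$
J(\theta,\beta_1,\beta_2)\le J(\theta,\beta_1,\sigma_2)\le J(\theta,\sigma_1,\sigma_2).\qquad\square
$$

**Lemma 2.** *In a soluble task, let $\Delta^{(j)}$ be editable w.r.t. $\mathbf X^{(j)}$, and put $\mathbf A=\mathbf X\cap\mathit{De}(\mathbf X^{(j)})$. Then $\Delta^{(j)}\cup(\mathbf X\setminus\mathbf A)$ is editable w.r.t. $\mathbf A$.*

*Proof.* Suppose an $\mathbf S_k$-open walk $w$ leads from this set to $Y\in\mathbf Y_k$, where $X_k\in\mathbf A$.

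First let $w$ start at an action $X_l\notin\mathbf A$. Solubility gives $l>k$, so $\mathbf S_k$ contains no descendant of $X_l$. The first collider of $w$ would be such a descendant. Hence $w$ is directed and $Y\in\mathbf Y_l$. By solubility, a directed walk $\tau\to X_k\to\cdots\to Y$ must meet $\mathbf S_l$. Thus $X_l\in\mathit{De}(X_k)$, contradicting $X_l\notin\mathbf A$.

Now let $w$ start in $\Delta^{(j)}$. Then $X_k\notin\mathbf X^{(j)}$, so $X_k$ descends from some $X_i\in\mathbf X^{(j)}$ with $i<k$. Since $Y\in\mathbf Y_i$, the walk is not $\mathbf S_i$-open. Let $W$ be the first visit at which it fails to be.

(i) If $W$ is a collider, then $W\in\mathbf S_k\setminus\mathbf S_i$. Follow $w$ to $W$ and continue along $W\to X_k\to\cdots\to Y$. The added nodes descend from $X_i$, so this walk is $\mathbf S_i$-open. This contradicts the editability of $\Delta^{(j)}$.

(ii) If $W$ is a non-collider, then $W\in\mathbf S_i\setminus\mathbf S_k$. Let $Z$ be the first node of $\mathbf S_k$ on a directed path from $X_i$ to $X_k$, possibly $X_i$ itself. Go down this path and back, along
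$$\tau\to X_i\to\cdots\to Z\leftarrow\cdots\leftarrow X_i\leftarrow W,$$
and continue with the rest of $w$. This is an $\mathbf S_k$-open walk from $\{X_i\}$ to $\mathbf Y_k$, contradicting solubility. $\square$

*Proof of Theorem 1.* Take $\mathbf A=\mathbf X^{(j)}$ if this set is closed, and take $\mathbf A$ from Lemma 2 otherwise. In both cases $\mathbf D=\Delta^{(j)}\cup(\mathbf X\setminus\mathbf A)$ is editable w.r.t. $\mathbf A$, and the two tasks share all kernels outside $\mathbf D\cup\mathbf A$. Let $(\theta_0,\alpha)$ describe the source task under $\pi^{(j)}$, and obtain $\sigma$ from Lemma 1. In any optimal target policy, replace the rules on $\mathbf A$ by $\sigma$. The result is still optimal and satisfies Eq. 2. The argument is symmetric in the two tasks. $\square$

**Remark 1.** In a soluble task, run this proof with $\mathbf X^{(j)}=\{X_i\}$. It changes the given optimal target policy only at descendants of $X_i$, and so preserves the law of $\mathbf S_i$. Hence Eq. 1 holds at $\mathbf s_i$, for every pair of optimal policies reaching it, provided that the optimal target policies reaching $\mathbf s_i$ agree there.

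*Proof of Corollary 1.* Put $\mathbf A_0=\emptyset$ and $\mathbf A_j=\mathbf X\cap\mathit{De}(\mathbf X^{(j)})$. Regard the target as task $N+1$, with no edits and $\mathbf A_{N+1}=\mathbf X$. By Lemma 2, the set
$$\mathbf D_j=(\mathbf X\setminus\mathbf A_j)\cup\bigcup_{l\ge j}\Delta^{(l)}$$
is editable w.r.t. $\mathbf A_j$. For $j=1,\dots,N+1$ in turn, fix the rules $\pi^*$ already chosen on $\mathbf A_{j-1}$. Use Lemma 1 to choose $\pi^*$ on the block $\mathbf A_j\setminus\mathbf A_{j-1}$, optimally for all kernels on $\mathbf D_j$.

Now take any optimal policy of task $l$, and overwrite blocks $1,\dots,l$ by $\pi^*$ in that order. No step lowers its value. This gives $\pi^{(l)}$ for $l\le N$, and for $l=N+1$ it shows that $\pi^*$ is optimal in the target. $\square$

## Appendix B: Related Work in Detail

The editability criterion and the invariance statement are due to Li et al. (2024). Their Lemma 1 propagates editability to later actions of a soluble task. The second half of our Lemma 2 is a version of that statement for descendant actions, proved afresh. Testing the relevance of a kernel by adding a parent to its node goes back to Geiger et al. (1990) and Shachter (1998). The same device appears in transportability (Pearl and Bareinboim, 2011). Jiang (2023) studies how a curriculum can shift an optimal policy under partial observability.

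Both cases of Lemma 1 build on known ideas. Optimizing separately for each value of a shared observation is the elementary case of the common information approach (Nayyar et al., 2013). Finding a rule that is optimal whatever the other rules are, and then freezing it, is the single policy updating of Nilsson and Lauritzen (2000) and Lauritzen and Nilsson (2001). Koller and Milch (2003) solve blocks of decisions in sequence to obtain equilibria. In their terminology, a closed set is one that relies on no outside decision. The step we have not found in earlier work is the split in Case 2. It shows that editability always makes one of these two methods applicable, and it yields globally optimal rules without solubility.

A neighboring question is which observations can be ignored. It has been studied for games (Milch and Koller, 2008), sequential teams (Mahajan and Tatikonda, 2015), and insoluble causal decision problems (Lee and Bareinboim, 2020; Carey et al., 2024). We do not use those results.

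## Appendix C: Limitations

Theorem 1 has a hypothesis that the printed statement lacks. Example 1 shows that it cannot simply be dropped, but we do not claim that it is necessary in every diagram. Without it, Lemma 1 still gives invariance on $\mathbf X^{(j)}$ when the remaining rules are held fixed across the two tasks.

Cumulative rewards are assumed in the original proof, though not in its statement, and they are needed. For instance, let $Y_1=X_1$, let $Y_2$ be an edited coin that the agent does not observe, and let $\mathcal R=\mathbb 1\{Y_1=Y_2\}$. The edit passes the criterion but can reverse the optimal action.

Finiteness is used only to attain maxima. Countable input domains also work, because the expected rewards remain continuous on a compact product of simplices, by dominated convergence. We do not treat continuous actions or inputs. For inputs without atoms, Eq. 1 is vacuous.
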